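# Answering $n^{2+o(1)}$ Marginals on $n^{0.67}$ Attributes with Differential Privacy is Hard, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding independent noise lets an efficient, differentially private algorithm answer about $n^2$ counting queries on a database of $n$ records. Ullman (STOC 2013) showed that, if local pseudorandom generators exist, no efficient algorithm can answer many more, even for queries computed by circuits of depth 6. We reduce the depth to 1.

Assuming local pseudorandom generators of polynomial stretch, for every $\gamma>0$ there is a constant $\alpha>0$ such that no efficient, differentially private algorithm answers $\tilde O(n^2)$ *marginals* (conjunctions) on $d=n^{2/3+\gamma}$ attributes to within $\pm\alpha$. The algorithm receives all the queries in advance and need only output numbers. The bound therefore applies to databases of nearly $d^{3/2}$ records, whereas $\tilde O(\sqrt d)$ records suffice in exponential time. The same result holds for parities.

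Assuming only one-way functions, we obtain hardness with error $.49$ when the records and the query circuits both have size $n^{2/3+\gamma}$. Both results come from a traitor-tracing scheme with sublinear keys and ciphertexts, which is secure against private pirates that see all the ciphertexts at once.

## 1 Introduction

A database $D\in(\{0,1\}^d)^n$ stores $d$ binary attributes for each of $n$ people. A *counting query* asks for the fraction of records that satisfy a predicate. It is a *marginal* when the predicate is a conjunction of attributes and their negations. A **sanitizer** receives $D$ and a list of $k$ queries, and must answer them approximately while satisfying *differential privacy* [DMNS06].

Two sanitizers work for arbitrary queries. Independent noise is efficient and handles $\tilde\Omega(n^2)$ queries. Private multiplicative weights [HR10], following [BLR08], handles any polynomial number of queries with only $\tilde O(\sqrt d)$ records, but takes time exponential in $d$.

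Ullman [Ull13] proved that, if one-way functions exist, no efficient sanitizer handles $n^{2+o(1)}$ arbitrary queries. Using local pseudorandom generators, he obtained the same conclusion for queries of depth 6. He contrasted this with algorithms for conjunctions that do answer more than $n^2$ queries [HRS12, TUV12]. This leaves open whether his theorem extends to conjunctions themselves.

The question depends on the number of attributes. When $d$ exceeds $n^2$ by a polylogarithmic factor, even unbounded sanitizers fail [BUV14]. When $d\le n^{2-\Omega(1)}$ they succeed, so any obstacle is computational. When $d\ll n$, the known construction is unavailable: each of its queries contains a separate ciphertext for every record, while a conjunction is described by $O(d)$ bits.

We show that hardness persists well into this last range.

### 1.1 Our Results and Techniques

Throughout, "differentially private" means $\varepsilon=O(1)$ and $\delta=o(1/(n\log n))$. Cryptographic assumptions are against non-uniform adversaries.

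**Theorem 1.1.** *Assume that local pseudorandom generators exist (Definition 5.1). For every $\gamma>0$ there are a constant $\alpha>0$ and a $k=O(n^2\log^5 n)$ such that no efficient, differentially private sanitizer answers $k$ given conjunctions on $d=\lceil n^{2/3+\gamma}\rceil$ attributes to within $\pm\alpha$ with probability $2/3$. The same holds for parities.*

The depth is optimal, and the number of queries is optimal up to logarithmic factors. To read the theorem as a bound on the number of records, fix $1<c<3$ and consider $k=d^c$ marginals with small constant error. Independent noise uses $\tilde O(\sqrt k)$ records. No efficient sanitizer succeeds with $\sqrt k/\log^3k$ records, although an inefficient one needs only $\tilde O(\sqrt d)$.

Theorem 1.1 is one point on a trade-off between the width of the queries and the number of ones in a record.

**Theorem 1.2.** *Assume that local pseudorandom generators exist. For all $b\in(0,1]$ and $\gamma>0$ there are a constant $\alpha>0$, a $k=O(n^2\log^5n)$ and a $d\le n^b+n^{2-2b+\gamma}$ for which the following holds. No efficient, differentially private sanitizer answers $k$ given monotone disjunctions, each of at most $n^b+O(1)$ of the $d$ attributes, to within $\pm\alpha$ with probability $2/3$. This is so even if every record has at most $n^{2-2b+\gamma}$ ones. The same holds for parities.*

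At $b=1$, each person holds at most $n^\gamma$ items, and a query asks how many people hold an item from a given set. Here $n$ can be an arbitrarily large polynomial in the description length of a record.

The construction also shortens the queries in Ullman's theorem for one-way functions. Those queries have size at least $n$.

**Theorem 1.3.** *Assume that one-way functions exist. For all $b\in(0,1]$ and $\gamma>0$, no efficient, differentially private sanitizer answers $\lceil n^2\ln^5n\rceil$ given queries of circuit size $n^{b+\gamma}$, on records of $\lceil n^{2-2b+\gamma}\rceil$ bits, to within $\pm.49$ with probability $.999$.*

Our results for marginals have three limitations. The error is a small constant rather than $.49$. The conjunctions have polynomial width. And we prove nothing for $n\ge d^{3/2}$.

**The Connection with Traitor-Tracing.** Following Dwork et al. [DNR+09] and [Ull13], records are user keys and queries are ciphertexts. A query asks what fraction of the keys decrypt its ciphertext to 1, so an accurate sanitizer is a pirate decoder. This pirate is *stateful*: it sees all the ciphertexts before answering any. To obtain marginals on $d\ll n$ attributes, we need security against such pirates with keys and ciphertexts both much shorter than $n$.

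**Our Approach.** We divide the users into $m$ groups of about $h=n/m$, and spend $O(1)$ ciphertext bits per group. Each user holds slightly more than $h^2$ seeds, selected from her group's pool by a fingerprinting code. Decryption combines a constant number $w$ of seeds.

The analysis has two levels. First, accuracy forces the $k$ answers to have total correlation $\Omega(k/m)$ with the plaintext bits sent to some group. Second, we bound this correlation by attributing it to individual seeds. A seed that nobody holds contributes almost nothing, by pseudorandomness. Privacy then implies that only $\tilde O(h^2)$ seeds contribute heavily, and that the rest contribute $\tilde O(h\sqrt k)$ in total.

We apply this argument $w$ times, once for each seed used in decryption. What remains are the ciphertexts that meet a heavy seed all $w$ times, and these are too few to matter. Hence $k/m\le\tilde O(h\sqrt k)$, which gives $k\le\tilde O(n^2)$.

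### 1.2 Related Work

Ullman and Vadhan [UV11] proved hardness for marginals when the output must be a synthetic database. Ghazi et al. [GGK+26] recently extended this line of work to coresets. Gupta et al. [GHRU11] gave lower bounds for algorithms that access the data through statistical queries. We know of no earlier computational lower bound for an unrestricted sanitizer that is given a list of marginals.

Hardness for general queries was strengthened in [BZ14, KMUZ16, KMUW18]. Kowalczyk et al. [KMUZ16] obtain a fixed hard family of $\tilde O(n^7)$ queries, but these queries evaluate obfuscated programs. The result of [KMUW18] needs only one-way functions, but concerns sanitizers that must summarize a superpolynomial family of queries.

On the algorithmic side, all width-$W$ marginals can be released to constant error with $d^{O(\sqrt W)}$ records and time [TUV12].

The layout of our keys comes from the traitor-tracing literature. Splitting a message among several keys goes back to Chor, Fiat and Naor [CFN94]. Selecting keys by a fingerprinting code appears in Boneh and Naor [BN08]. Zhandry [Zha20] combines these ideas with a division into groups, and obtains essentially our trade-off between key and ciphertext length for *stateless* pirates. Our contribution is a ciphertext distribution and an analysis that work for stateful private pirates, with a nearly optimal number of ciphertexts. Section 5.1 explains why a change is necessary.

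Our correlation arguments descend from fingerprinting codes [BS98, Tar08], in the analytic form of [SU15, DSS+15]. Lemma 5.2 is related to the lower bound for private selection in [SU17], and uses the logistic prior of [PTU24].

## 2 Preliminaries

**Differentially Private Algorithms.** Two databases in $X^n$ are *adjacent* if they differ in one record.

**Definition 2.1** ([DMNS06])**.** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if, for all adjacent $D,D'$ and all events $E$,
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta.$$

We omit the parameters when $\varepsilon=O(1)$ and $\delta=o(1/(n\log n))$. This condition on $\delta$ is stronger than that of [Ull13] by a logarithmic factor.

**Sanitizers for Counting Queries.** For $q:X\to\{0,1\}$ and $D=(x_1,\dots,x_n)$, let $q(D)=\frac1n\sum_iq(x_i)$. A sanitizer maps $(D,q_1,\dots,q_k)$ to $k$ numbers. It must be private as a function of $D$ for each fixed list of queries.

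**Definition 2.2.** A sanitizer is *$(\alpha,\beta)$-accurate for $k$ queries from $\mathcal Q$* if, for every $D$ and all $q_1,\dots,q_k\in\mathcal Q$, with probability at least $1-\beta$ its $j$th answer is within $\alpha$ of $q_j(D)$ for every $j$.

**Efficiency of Sanitizers.** All our inputs have length $\mathrm{poly}(n)$. We call an algorithm *efficient* if it is computed by randomized circuits of size $\mathrm{poly}(n)$, with numerical outputs written in binary. Asymptotic statements refer to $n\to\infty$.

## 3 Traitor-Tracing Schemes for Private Pirates

The purpose of tracing in a privacy lower bound is to show that a private pirate cannot decrypt. We take this consequence as our definition of security.

### 3.1 The Definition

An *$(n,k)$-scheme* has three parts.

- $\mathsf{Gen}$ samples a master key and user keys $sk_1,\dots,sk_n$ from a key space $\mathcal K$.
- $\mathsf{Enc}$ takes the master key, an index $j\in[k]$ and a *fractional message* $\theta\in[-1,1]$, and samples a ciphertext.
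- $\mathsf{Dec}(sk,c)\in\{\pm1\}$ is deterministic and efficient.

The scheme is *$\kappa$-correct* if, for every outcome of $\mathsf{Gen}$ and all $i,j,\theta$, an encryption $c$ of $\theta$ with index $j$ satisfies $\mathbb E[\mathsf{Dec}(sk_i,c)]=\kappa\theta$.

A *private pirate* is an efficient algorithm that takes $n$ keys and $k$ ciphertexts and outputs $a\in[-1,1]^k$. For each fixed list of ciphertexts, it must be differentially private as a function of the keys.

**Definition 3.1 (Security).** Run $\mathsf{Gen}$, draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[-1,1]$, and encrypt each $\theta_j$ with index $j$. Give the pirate all the user keys and all the ciphertexts. Let $\Gamma_j(\theta)$ be the expectation of $a_j$ when $\theta_j$ is set to $\theta$. The pirate's *advantage* is
$$\mathrm{Adv}=\frac1k\sum_{j=1}^k\frac{\Gamma_j(1)-\Gamma_j(-1)}2 .$$
The scheme is *secure* if every private pirate has $\mathrm{Adv}\le o(1)$.

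A single key suffices to achieve advantage $\kappa$. Security therefore depends on the privacy of the pirate as well as its efficiency.

### 3.2 Decryption Function Families

Each ciphertext $c$ defines a counting query $q_c(sk)=(1+\mathsf{Dec}(sk,c))/2$ on $\mathcal K$. We write $\mathcal Q_{\mathsf{Dec}}$ for the family of these queries, each specified by its ciphertext.

## 4 Attacking Efficient Sanitizers

**Theorem 4.1.** *Let $\alpha,\beta,\kappa$ be constants with $2(\alpha+\beta)<\kappa$. If an $(n,k)$-scheme is $\kappa$-correct and secure, then no efficient, differentially private sanitizer on $\mathcal K^n$ is $(\alpha,\beta)$-accurate for $k$ queries from $\mathcal Q_{\mathsf{Dec}}$.*

*Proof.* Given such a sanitizer, run it on $D=(sk_1,\dots,sk_n)$ and $q_{c_1},\dots,q_{c_k}$. Clip its answers to $[0,1]$ and apply $x\mapsto2x-1$. This defines a private pirate.

For all keys and ciphertexts, accuracy gives
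$$\mathbb E\Big|a_j-\frac1n\sum_i\mathsf{Dec}(sk_i,c_j)\Big|\le2(\alpha+\beta).$$
By correctness, $|\Gamma_j(\theta)-\kappa\theta|\le2(\alpha+\beta)$ for all $j$ and $\theta$. Thus $\mathrm{Adv}\ge\kappa-2(\alpha+\beta)$, contradicting security. ∎

## 5 Constructions of Traitor-Tracing Schemes

We first motivate the construction informally. We then give its ingredients, define the scheme, prove it secure, and express its decryption function by marginals.

### 5.1 A Simple Construction

In the scheme of [Ull13], user $i$ can be given a seed $s_i$, and her $j$th plaintext bit is masked by an output bit of $G(s_i)$. Suppose all users use the same output position $j$, and $G$ is local. Decryption then depends only on $i$ and on a constant number of fixed positions of the seed.

Write $i$ as an indicator vector of length $n$. The condition "$i$ lies in a given set, and these seed positions have given values" is a single conjunction. Decryption is therefore a sum of $O(1)$ conjunctions, but on more than $n$ attributes.

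To use fewer attributes, we let each group of $h$ users share its part of the ciphertext. Three attacks determine the rest of the design.

1. If a group shares one seed, the pirate can privately release that seed. We therefore give each user many more than $h^2$ seeds, selected by a fingerprinting code.
2. The pirate can still release about $h^2$ seeds per group, and it needs only a few groups to estimate each message. We therefore make decryption require $w$ seeds together.
3. If all members of a group decrypt every ciphertext identically, a stateful pirate can privately release their common list of plaintexts. We therefore send correlated but *unequal* shares under the different seeds.

The third attack is the reason that security against stateless pirates does not suffice.

### 5.2 Pseudorandom Generators

**Definition 5.1.** We say that *pseudorandom generators exist* if, for every integer $c\ge 2$, there are polynomial-size circuits $G:\{0,1\}^\lambda\to\{\pm1\}^{\lambda^c}$ with the following property. Every polynomial-size circuit family distinguishes $G(U_\lambda)$ from uniform with advantage at most $\lambda^{-c}$, for all large $\lambda$. The generators are *local* if each output bit depends on at most $r=r(c)$ input bits.

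Local generators of this kind are the assumption behind the depth-6 theorem of [Ull13]; see [App12] for a candidate.

Without locality, such generators follow from one-way functions, by listing values of a pseudorandom function [HILL99, GGM86]. In that case each output bit has a circuit of size $\lambda^{c_0}$, where $c_0$ does not depend on $c$.

### 5.3 Two Fingerprinting Lemmas

**Selecting seeds.** Let $S$ be a finite set of *slots*, and let $R\ge1$. Independently for each $s\in S$, draw $\zeta_s$ uniformly from $[-R,R]$ and put $p_s=1/(1+e^{-\zeta_s})$. A *code matrix* $Y$ has one row per user. Its entries $Y_{u,s}\sim\mathrm{Bernoulli}(p_s)$ are independent given $\zeta$.

An *item* is a pair $e=(s,y)\in S\times\{0,1\}$. User $u$ *holds* it if $Y_{u,s}=y$. We write $\mathbb E^{\neg e}$ and $\Pr^{\neg e}$ for the experiment in which column $s$ is overwritten by $1-y$, so that nobody holds $e$.

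The first lemma bounds the weight that a private algorithm can place on items, beyond the weight it gives them when nobody holds them.

**Lemma 5.2.** *Let $Y$ be a code matrix with at most $h$ rows. Suppose that an $(\varepsilon,\delta)$-differentially private algorithm maps $Y$ to a vector $f\in\mathbb R^{S\times\{0,1\}}$, and that always $\|f\|_1\le K$. Then*
$$\mathbb E\sum_ef_e\le\sum_e\mathbb E^{\neg e}f_e+2hR^{3/2}\,\mathbb E\|f\|_2+2hRK\delta+hK\big(4|S|e^{-R}+2Re^{\varepsilon-2R}\big).$$

*Proof.* Fix $e=(s,y)$ and let $F(x)=\mathbb E[f_e\mid\zeta_s=x]$. Differentiating the probability of column $s$ gives
$$F'(x)=\mathbb E\Big[f_e\sum_u(Y_{u,s}-p_s)\,\Big|\,\zeta_s=x\Big].$$
Integration by parts gives
$$\frac1{2R}\int_{-R}^R(R-x)F'(x)\,dx=\mathbb Ef_e-F(-R),\qquad-\frac1{2R}\int_{-R}^R(R+x)F'(x)\,dx=\mathbb Ef_e-F(R).$$

Use the first identity when $y=1$ and the second when $y=0$. At the endpoint that appears, somebody holds $e$ with probability at most $he^{-R}$. The endpoint value is therefore within $2Khe^{-R}$ of $\mathbb E^{\neg e}f_e$. Summing over items,
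$$\mathbb E\sum_ef_e\le\sum_e\mathbb E^{\neg e}f_e+4|S|Khe^{-R}+\sum_u\mathbb EZ_u, \tag{1}$$
where
$$Z_u=\sum_s\omega_s(Y_{u,s}-p_s),\qquad\omega_s=(R-\zeta_s)f_{s,1}-(R+\zeta_s)f_{s,0}.$$
Since $|\omega_s|\le2R\max_y|f_{s,y}|$, we have $\|\omega\|_2\le2R\|f\|_2$ and $|Z_u|\le2RK$.

Suppose the algorithm is run with row $u$ replaced by zeros, while $Z_u$ is still computed from the original row. Given $\zeta$, that row is independent of $f$. By Hoeffding's inequality, the event $Z_u>2R^{3/2}\|f\|_2$ then has probability at most $e^{-2R}$.

For fixed $(\zeta,Y)$, this event depends only on the output. By privacy, its probability in the original experiment is at most $e^{\varepsilon-2R}+\delta$. Hence
$$\mathbb EZ_u\le2R^{3/2}\,\mathbb E\|f\|_2+2RK(e^{\varepsilon-2R}+\delta).$$
Substituting into (1) proves the lemma. ∎

**Sharing a message.** Fix an integer $w\ge1$ and $\rho\in(0,1)$. Let $\nu$ be the distribution on $z\in\{\pm1\}^{[w]\times\{0,1\}}$ in which the $w$ pairs $(z_{\tau,0},z_{\tau,1})$ are independent, each with uniform marginals and correlation $\rho$. Put
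$$v_\tau=\frac{z_{\tau,0}+z_{\tau,1}}2,\qquad V=\prod_{\tau=1}^w v_\tau,\qquad P_\theta(z)=\nu(z)(1+\rho\theta V).$$
Since $|V|\le1$ and $\mathbb E_\nu V=0$, this is a probability distribution for every $\theta\in[-1,1]$. Its *score* is
$$\Phi(\theta,z)=\frac{\partial}{\partial\theta}\ln P_\theta(z)=\frac{\rho V}{1+\rho\theta V}.$$
Let $B=(1-\rho)^{-2}$, so that $|\Phi|\le B$.

The second lemma splits the score into two parts, each of which is unpredictable without one particular share. This is where we need $\rho<1$.

**Lemma 5.3.** *Let $z\sim P_\theta$.*

1. *For all $y_1,\dots,y_w\in\{0,1\}$, we have $\mathbb E\prod_\tau z_{\tau,y_\tau}=\kappa\theta$, where $\kappa=\rho\big(\frac{1+\rho}2\big)^w$.*
2. *For each $\tau$ there is a decomposition $\Phi=\xi^{\tau,0}+\xi^{\tau,1}$ with $|\xi^{\tau,y}|\le B$. Moreover, $\xi^{\tau,y}$ has mean zero conditioned on all coordinates of $z$ other than $z_{\tau,y}$.*

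*Proof.* Part 1 follows from independence of the pairs under $\nu$, together with $\mathbb E_\nu z_{\tau,y}=0$ and $\mathbb E_\nu[z_{\tau,y}v_\tau]=(1+\rho)/2$.

For part 2, define
$$\xi^{\tau,y}=\frac{z_{\tau,y}-\rho z_{\tau,1-y}}{2(1-\rho)}\cdot\frac{\rho\prod_{\sigma\ne\tau}v_\sigma}{1+\rho\theta V}.$$
The first factors for $y=0,1$ sum to $v_\tau$, which gives the decomposition. Each of the two displayed factors has absolute value at most $1/(1-\rho)$.

Finally, $P_\theta(z)\xi^{\tau,y}$ equals $\nu(z)(z_{\tau,y}-\rho z_{\tau,1-y})$ times a quantity that does not involve $z_{\tau,y}$. Its sum over $z_{\tau,y}$ is zero, because the conditional mean of $z_{\tau,y}$ under $\nu$ is $\rho z_{\tau,1-y}$. ∎

### 5.4 The Scheme $\Pi$

Fix constants $b\in(0,1]$, $\eta>0$ and $\rho\in(0,1)$, and an integer $w\ge2/b$. Set
$$m=\lfloor n^b\rfloor,\quad h=\lceil n/m\rceil,\quad L=\lceil h^2n^{2/w}\rceil,\quad k=\lceil n^2\ln^5n\rceil,\quad R=10\ln n,\quad\lambda=\lceil n^\eta\rceil.$$
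Note that $mh\le2n$ and $L=O(n^{2-2b+2/w})=O(n^{2-b})$.

Let $G:\{0,1\}^\lambda\to\{\pm1\}^k$ have distinguishing advantage at most $n^{-10}$. Such a generator is obtained from Definition 5.1 by taking $c\ge10/\eta$ and truncating the output.

The slots are $S=[w]\times[L]$. We call $\{\tau\}\times[L]$ the $\tau$th *bucket*.

**Key generation.** Divide the users into $m$ groups of size at most $h$. Independently for each group $g$:

1. Draw a uniform seed $s_{g,\tau,\ell,y}\in\{0,1\}^\lambda$ for every item $(\tau,\ell,y)$.
2. Draw a code matrix $Y$ with one row for each member of the group.
3. Give member $u$ the index $g$ and, for every slot $(\tau,\ell)$, the bit $y=Y_{u,(\tau,\ell)}$ and the seed $s_{g,\tau,\ell,y}$.

The master key consists of all the seeds. The key space is $\mathcal K=[m]\times(\{0,1\}^{1+\lambda})^{S}$.

**Encryption of $\theta_j$ with index $j$.** Draw $\ell_j(1),\dots,\ell_j(w)$ independently and uniformly from $[L]$. Independently for each group, draw $z_{j,g}\sim P_{\theta_j}$. The ciphertext consists of $j$, the indices $\ell_j(\tau)$, and the $2wm$ signs
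$$c_{j,g,\tau,y}=z_{j,g,\tau,y}\cdot G(s_{g,\tau,\ell_j(\tau),y})_j .$$

**Decryption.** Let $g$ be the group index in the key, and let $(y_\tau,s_\tau)$ be its contents in slot $(\tau,\ell_j(\tau))$. Output
$$\prod_{\tau=1}^wc_{j,g,\tau,y_\tau}\,G(s_\tau)_j .$$

For a generated key, the output is $\prod_\tau z_{j,g,\tau,y_\tau}$. By Lemma 5.3, the scheme is $\kappa$-correct. For each fixed $w$, we can make $\kappa\ge.99$ by choosing $\rho$ close enough to 1.

### 5.5 Security of $\Pi$

**Theorem 5.4.** *If $G$ is a generator as above, then $\Pi$ is secure.*

*Proof.* Fix a private pirate. Implicit constants may depend on the constants of the scheme and on $\varepsilon$.

The pirate's input depends on $\theta_j$ only through $(z_{j,g})_{g\in[m]}$, whose probability is $\prod_gP_{\theta_j}(z_{j,g})$. Differentiating this product gives
$$\Gamma_j'(\theta)=\mathbb E\Big[a_j\sum_g\Phi(\theta,z_{j,g})\,\Big|\,\theta_j=\theta\Big].$$
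Integrating over $\theta\in[-1,1]$,
$$\mathrm{Adv}=\frac1k\sum_{g=1}^m\mathbb E\sum_{j=1}^ka_j\Phi(\theta_j,z_{j,g}). \tag{2}$$

We bound the contribution of each group, uniformly in $g$. Fix $g$ and omit it from the notation. Write $\Phi_j$ and $\xi_j^{\tau,y}$ for the functions of Lemma 5.3 evaluated at $(\theta_j,z_{j,g})$.

**The peeling process.** For the analysis, place each index $j\in[k]$ in one of $J_0,J_1,\dots,J_w$, uniformly and independently of everything else. We use $J_\tau$ to find the heavy items of bucket $\tau$, and reserve $J_0$ for measuring correlation.

Let $\Delta=2B\sqrt{kR/L}$ and $A_0=[k]$. For $\tau=1,\dots,w$ in turn, make the following definitions. For an item $e=(\tau,\ell,y)$ and $\sigma\in\{0,\tau\}$, let
$$I_e^\sigma=\sum_{j\in J_\sigma\cap A_{\tau-1}:\ \ell_j(\tau)=\ell}a_j\,\xi_j^{\tau,y}.$$
Call $e$ *heavy* if $|I_e^\tau|>\Delta$. Let $H_\tau$ be the set of $\ell$ for which $(\tau,\ell,0)$ or $(\tau,\ell,1)$ is heavy. Then put
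$$A_\tau=\{j\in A_{\tau-1}:\ell_j(\tau)\in H_\tau\},\qquad f^\tau_e=\mathbf 1[\ell\notin H_\tau]\cdot I_e^0 .$$
Set $f^\tau_e=0$ for items outside bucket $\tau$.

Every index either leaves at exactly one stage or survives to $A_w$. Since $\Phi_j=\xi_j^{\tau,0}+\xi_j^{\tau,1}$ for every $\tau$,
$$\sum_{j\in J_0}a_j\Phi_j=\sum_{\tau=1}^w\sum_ef_e^\tau+\sum_{j\in J_0\cap A_w}a_j\Phi_j. \tag{3}$$

We will use three observations.

**(a) Concentration.** Since $k/L\ge n^{\Omega(1)}$, a Chernoff bound shows that, except with probability $n^{-10}$, every slot is used by at most $2k/L$ ciphertexts. By Hoeffding's inequality, a sum of at most $2k/L$ independent, mean-zero terms in $[-B,B]$ exceeds $\Delta$ in absolute value with probability at most $2e^{-R}=2n^{-10}$.

**(b) Dependence.** Given the answers, messages and slot choices, $H_\tau$ and $A_\tau$ are determined by the sets $J_1,\dots,J_\tau$ and by the shares $z_j$ with $j$ in those sets.

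**(c) Privacy.** Let $Y$ be the code matrix of our group. The seeds, messages, shares, slot choices, partition and other groups' keys are all independent of $Y$ and its biases. Once they are fixed, the ciphertexts are fixed, and each row of $Y$ determines one key. The peeling process depends on $Y$ only through the pirate's answers.

Any vector computed by the process is therefore an $(\varepsilon,\delta)$-differentially private function of $Y$, and Lemma 5.2 applies to it. We always use the lemma with $K=O(k)$, so its last term is $O(n^{-4})$.

The first claim is the only place where the pirate's efficiency is used.

**Claim 5.5.** *For every item $e=(\tau,\ell,y)$,*
$$\Pr\nolimits^{\neg e}[e\text{ is heavy}]=O(n^{-10})\qquad\text{and}\qquad|\mathbb E^{\neg e}f_e^\tau|=O(kn^{-10}).$$

*Proof.* In this experiment no key contains the seed $s_e$. The seed enters only through the string $G(s_e)$ used in encryption. Replace that string by a uniform one.

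To bound the effect of the replacement, fix all randomness except the string and the pirate's coins. The peeling process is then computed from the string by a randomized circuit of polynomial size. Indeed, each test for heaviness is an OR of two linear threshold functions of polynomially many bits, and such functions have polynomial-size circuits whatever their real weights [Mur71]. The value $f_e^\tau\in[-Bk,Bk]$ can be computed to within $n^{-10}$. So the replacement changes the probability by at most $n^{-10}$, and the expectation by $O(kn^{-10})$.

After the replacement, the signs $c_{j,\tau,y}$ with $\ell_j(\tau)=\ell$ are uniform and independent of all the shares, so we may sample them directly. For $\sigma\in\{0,\tau\}$, condition on the pirate's input and coins, the messages, the partition, and all share coordinates except
$$\{z_{j,\tau,y}:j\in J_\sigma,\ \ell_j(\tau)=\ell\}.$$
The omitted coordinates remain independent, each with its conditional distribution under $P_{\theta_j}$. The answers are fixed, and by (b) so is $A_{\tau-1}$. By Lemma 5.3, $I_e^\sigma$ is a sum of independent, mean-zero terms in $[-B,B]$.

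For $\sigma=\tau$, observation (a) shows that $e$ is heavy with probability at most $3n^{-10}$. For $\sigma=0$, the conditioning also fixes $H_\tau$, so $f_e^\tau$ has mean zero. ∎

Let $T=\lceil16h^2R^3\rceil$. For large $n$ we have $T\le L\le k$.

**Claim 5.6.** *For every $\tau$, $\ \Pr[|H_\tau|\ge T]\le4hR\delta+O(n^{-4})$.*

*Proof.* Let $\pi$ be the probability that bucket $\tau$ has at least $T$ heavy items. It suffices to bound $\pi$. On this event, let $f$ be the indicator vector of the first $T$ heavy items of the bucket. Otherwise let $f=0$.

Then $\mathbb E\sum_ef_e=T\pi$, $\ \mathbb E\|f\|_2=\sqrt T\pi$ and $\|f\|_1\le T$. Claim 5.5 gives $\sum_e\mathbb E^{\neg e}f_e=O(Ln^{-10})$. By Lemma 5.2,
$$T\pi\le2hR^{3/2}\sqrt T\,\pi+2hRT\delta+O(n^{-4}).$$
The first term on the right is at most $T\pi/2$. Rearranging proves the claim. ∎

**Claim 5.7.** *For every $\tau$, $\ \mathbb E\sum_ef_e^\tau\le O(hR^2\sqrt k+hRk\delta)$.*

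*Proof.* Each ciphertext contributes to two items of the bucket, so $\|f^\tau\|_1\le2Bk$.

To bound $\|f^\tau\|_2$, condition on all the randomness except the division of $J_0\cup J_\tau$ into its two parts. By (b), this fixes $A_{\tau-1}$. The difference $I_e^0-I_e^\tau$ is then a sum of fixed numbers in $[-B,B]$ with independent uniform signs.

By (a) and a union bound, except with probability $O(Ln^{-10})$, we have $|I_e^0-I_e^\tau|\le\Delta$ for every item in the bucket. If $f_e^\tau\ne0$ then $|I_e^\tau|\le\Delta$. On this event, therefore, every coordinate of $f^\tau$ has absolute value at most $2\Delta$. Hence
$$\mathbb E\|f^\tau\|_2\le2\Delta\sqrt{2L}+O(kLn^{-10})=O(\sqrt{kR}).$$
Claim 5.5 gives $\sum_e|\mathbb E^{\neg e}f_e^\tau|=O(kLn^{-10})=o(1)$. Now apply Lemma 5.2 with $K=2Bk$. ∎

**Claim 5.8.** $\mathbb E|A_w|\le o(k/m)+O(hRk\delta)$.

*Proof.* Consider a box $C_1\times\dots\times C_w\subseteq[L]^w$ with all sides of size $T$. The number of indices $j$ with $(\ell_j(1),\dots,\ell_j(w))$ in the box is binomial with mean $\mu=k(T/L)^w$. For $\Lambda\ge6\mu$, it is at least $\Lambda$ with probability at most $2^{-\Lambda}$. Take
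$$\Lambda=6\mu+wT\log_2L+2R.$$
There are at most $L^{wT}$ boxes. So, except with probability $n^{-10}$, every box contains at most $\Lambda$ of the tuples.

The set $A_w$ consists of the indices whose tuples lie in $H_1\times\dots\times H_w$. By Claim 5.6,
$$\mathbb E|A_w|\le\Lambda+k\cdot O(hR\delta+n^{-4}).$$

It remains to check that $\Lambda=o(k/m)$. First, $(T/L)^w=O(R^{3w}/n^2)=o(1/m)$. Second, $mh\le2n$ gives $m(T\log_2L+R)=O(mh^2\log^4n)=O(n^2\log^4n)=o(k)$. ∎

We can now complete the proof. The partition is independent of the answers and scores, so
$$\mathbb E\sum_{j=1}^ka_j\Phi_j=(w+1)\,\mathbb E\sum_{j\in J_0}a_j\Phi_j.$$
The last sum in (3) is at most $B|A_w|$. Claims 5.7 and 5.8 therefore give
$$\mathbb E\sum_{j=1}^ka_j\Phi_j\le O(hR^2\sqrt k+hRk\delta)+o(k/m).$$
Summing over the groups in (2), and using $mh\le2n$,
$$\mathrm{Adv}\le O\!\left(\frac{n\log^2n}{\sqrt k}+\delta\,n\log n\right)+o(1)=o(1).\qquad∎$$

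### 5.6 Decryption Function Family of $\Pi$

Given $b$ and $\gamma$, choose an integer $w\ge\max\{2/b,8/\gamma\}$, a constant $\eta\in(0,\gamma/2]$, and $\rho$ such that $\kappa\ge.99$. Apart from its group index, a key then has
$$wL(\lambda+1)=O(n^{2-2b+3\gamma/4}) \tag{4}$$
bits, which we call its *slot bits*.

*Proof of Theorem 1.3.* Use the generator obtained from one-way functions, with $\eta\le\gamma/(2c_0)$. Write the group index in binary. By (4), a key fits in $n^{2-2b+\gamma}$ bits for large $n$.

For a fixed ciphertext, decryption looks up $2w$ signs in a table with $m$ rows and computes $w$ output bits of $G$. The slots it reads are fixed by the ciphertext. Its circuit size is therefore $O(m\log m+\lambda^{c_0})\le n^{b+\gamma}$.

Since $2(.49+.001)<.99$, Theorems 4.1 and 5.4 give the result. ∎

For marginals we encode a key differently. Write its group as an indicator vector of length $m$, and write each slot bit together with its complement. The resulting record has $m+2wL(\lambda+1)$ attributes, of which exactly $1+wL(\lambda+1)$ are ones.

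**Lemma 5.9.** *Suppose $G$ has locality $r$, and let $t=w(r+1)$. On encoded keys, every $q_c\in\mathcal Q_{\mathsf{Dec}}$ is a constant plus a linear combination of at most $2^t$ monotone disjunctions. It is also a constant plus a linear combination of at most $4^t$ parities.*

*In both cases, each query involves at most $m+t$ attributes, the absolute values of the coefficients sum to at most $2^t$, and the representation is efficiently computable from $c$.*

*Proof.* For fixed $c$, decryption depends on $g$ and on a list $x$ of $t$ slot bits: one selector bit and $r$ seed bits from each of $w$ slots. The positions of these bits do not depend on the key. Write the decrypted value as $F(g,x)\in\{\pm1\}$.

For $\sigma\in\{0,1\}^t$, let $O_\sigma$ be the OR of the following attributes:

- the group indicators of all $g$ with $F(g,\sigma)=-1$;
- for each $i\le t$, the attribute that equals 1 exactly when $x_i\ne\sigma_i$.

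Then $O_\sigma=0$ exactly when $x=\sigma$ and $F(g,\sigma)=1$. Hence $q_c=\sum_\sigma(1-O_\sigma)$.

For parities, let $\chi_U(x)=(-1)^{\sum_{i\in U}x_i}$. Then
$$F(g,x)=2^{-t}\sum_{\sigma\in\{0,1\}^t}\ \sum_{U\subseteq[t]}\chi_U(\sigma)\cdot F(g,\sigma)\chi_U(x).$$
Each product $F(g,\sigma)\chi_U(x)$ equals $1-2\Psi_{\sigma,U}$. Here $\Psi_{\sigma,U}\in\{0,1\}$ is the parity of the bits $x_i$ with $i\in U$ and of the group indicators listed above. Substituting into $q_c=(1+F)/2$ gives $4^t$ parities with coefficients $\pm2^{-t}$. ∎

*Proof of Theorem 1.2.* Instantiate $\Pi$ with a local generator, so that $t$ is a constant. By (4), encoded keys satisfy the stated bounds on the number of attributes and the number of ones, for large $n$.

Let $\alpha=2^{-t}/8$. Suppose that an efficient, differentially private sanitizer is $(\alpha,1/3)$-accurate for $4^tk=O(n^2\log^5n)$ disjunctions, or parities, of width at most $m+t$.

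Encode each key separately, run this sanitizer, and combine its answers as in Lemma 5.9. The result is an efficient, differentially private sanitizer that is $(1/8,1/3)$-accurate for $k$ queries from $\mathcal Q_{\mathsf{Dec}}$. Since $2(1/8+1/3)<.99$, this contradicts Theorems 4.1 and 5.4. ∎

*Proof of Theorem 1.1.* Apply Theorem 1.2 with $b=2/3$ and with $\gamma/2$ in place of $\gamma$. Pad the records to $\lceil n^{2/3+\gamma}\rceil$ attributes. The complement of a disjunction is a conjunction, so an answer to either gives an equally accurate answer to the other. ∎
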